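# Power-law production and global convergence in a feedback-evolving game of the commons

Claude

*Autonomous unpublished manuscript*

## Abstract

Fines for overharvesting are usually designed by locating a stable equilibrium of users and resource. This is justified only if the system actually settles. Chen and Szolnoki classified the locally stable states of one community with two strategies, payoff linear in the catch, and one logistic pool. We allow any finite number of communities and harvest levels, arbitrary positive fines and imitation speeds, and pools linked by a strongly connected dispersal network. Catch is converted into payoff by a common smooth increasing function $f$ with $f(0)=0$. For one pool, we prove that all interior trajectories converge for all parameter values if and only if $f(q)=Aq^\lambda$ with $A,\lambda>0$. For networks, the same holds if and only if, in addition, $\lambda\ge1$. In the convergent cases we determine the limit. For every other $f$ we construct a system in which an open set of initial states oscillates forever.

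## Author summary

Users of a shared resource imitate successful neighbors, and their choices change the resource on which success depends. We ask when this feedback is guaranteed to come to rest. In our model the answer depends on how a catch is turned into income. Under a power law, any number of communities sharing one pool reach a predictable resource level. Under any other law in our class, two suitably chosen communities can cycle even though a stable equilibrium exists. When the resource moves between pools, power laws with diminishing returns lose the guarantee as well.

## Introduction

Harvesting changes a common resource, and the resource changes the reward for harvesting. Feedback-evolving games describe this loop by coupling strategy dynamics to an equation for the environment [1–3]. Chen and Szolnoki [4] used this framework to study inspection and punishment. By analyzing fixed points, they showed how the growth rate and the expected fine select among depletion, full cooperation, coexistence and full defection. Their analysis is local and is supported by simulations. They left open the effects of a production function, of the relative speed of the two processes, and of population structure.

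Later work shows that convergence cannot be taken for granted. In related two-strategy models, limit cycles arise from differing time scales [3], mutation [5] and tax-funded incentives [6]. Two populations sharing a resource have been studied through local stability [7], and there are analyses of two-community networks [8] and regular graphs [9]. Punishment with many consumption levels has been examined in a different resource model [10].

The closest global results come from ecology. Volterra-type Lyapunov functions [11] suffice for the planar model of [4]. Li and Shuai [12] combined such functions over a network, with an application to predators whose prey disperse. In the opposite direction, consumers with differently curved responses can coexist through fluctuations [13], and a positive periodic solution was recently found in a chemostat with increasing growth functions and unequal removal rates [14].

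Here we include all three open features in one model and determine exactly which production functions guarantee convergence. The usual relative-entropy argument does not extend to this setting. When $f(q)=q^\lambda$, payoffs involve the mean of the $\lambda$th powers of the harvest levels, whereas the pool feels the mean level. With three or more levels and $\lambda\ne1$, the cross terms need not cancel. We use instead a time-dependent function that decreases up to an exponentially small error. Two constructions of attracting cycles then show that its range of validity is optimal.

## Materials and methods

There are finitely many pools. Pool $j$ has intrinsic growth rate $r_j>0$ and abundance $y_j$, measured relative to its carrying capacity. It is used by a finite set $C_j$ of communities, and each community uses one pool.

Members of community $k$ choose among harvest levels $0<b_{k1}<\dots<b_{kn_k}$. The first is the legal quota and has fine $c_{k1}=0$. The others have arbitrary expected fines $c_{ki}>0$. For $k\in C_j$, the payoff is
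$$P_{ki}(y_j)=f(b_{ki}y_j)-c_{ki}.$$
Throughout, $f$ is *admissible*: it is continuous on $[0,\infty)$, $f(0)=0$, and it is smooth with $f'>0$ on $(0,\infty)$.

Let $x_{ki}$ be the fraction of community $k$ using level $i$. Let $\kappa_k>0$ be the community's imitation speed and $\nu_k>0$ its size divided by the capacity of its pool. The equations are
$$
\begin{aligned}
\dot x_{ki}&=\kappa_kx_{ki}\Big(P_{ki}-\sum_{i'}x_{ki'}P_{ki'}\Big),\\
\dot y_j&=r_jy_j(1-y_j)-H_jy_j+\sum_l m_{jl}y_l,\qquad H_j=\sum_{k\in C_j}\nu_k\sum_i b_{ki}x_{ki}.
\end{aligned}\tag{1}
$$
The dispersal matrix $m$ is irreducible with nonnegative off-diagonal entries, and its diagonal accounts for emigration. For one pool, $m=0$.

The model of [4] has one pool and one community, with $f(q)=q$, $\kappa=1$, $\nu=N/R_m$, levels $b_m$ and $(1+\alpha)b_m$, and expected fine $p\beta$.

A trajectory is *interior* if all its initial coordinates are positive. They then remain positive. The trajectory is bounded, because $Y=\sum_jy_j$ satisfies $\dot Y\le CY-C'Y^2$ with $C'>0$.

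## Results

### Production functions that guarantee convergence

**Theorem 1.** *Let $f$ be admissible.*

*(a) Every interior trajectory of every one-pool system (1) converges if and only if $f(q)=Aq^\lambda$ with $A,\lambda>0$.*

*(b) Every interior trajectory of every system (1) converges if and only if $f(q)=Aq^\lambda$ with $A>0$ and $\lambda\ge1$.*

Sufficiency follows from Theorem 2, and necessity from Theorems 3 and 4.

### Equilibrium states under power-law production

Let $e_j=\sum_{k\in C_j}\nu_kb_{k1}$ be the harvest rate under full cooperation. Let $\Lambda$ be the Perron eigenvalue, that is, the eigenvalue of largest real part, of $m+\operatorname{diag}(r_j-e_j)$. Put
$$G_j(y)=r_j(1-y_j)+\sum_l m_{jl}\,y_l/y_j .$$
A *best reply* of community $k$ is a level maximizing $P_{ki}(y_j)$. Write $H_j^-(y_j)$ and $H_j^+(y_j)$ for the harvest rates when every community in $C_j$ uses its smallest and its largest best reply, respectively.

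**Theorem 2.** *Let $f(q)=Aq^\lambda$ with $A,\lambda>0$. Suppose that there is one pool or that $\lambda\ge1$.*

*(i) If $\Lambda\le0$, every interior trajectory converges to full cooperation with $y=0$.*

*(ii) If $\Lambda>0$, exactly one positive vector $y^*$ satisfies*
$$H_j^-(y_j^*)\le G_j(y^*)\le H_j^+(y_j^*)\quad\text{for all }j.\tag{2}$$
*Every interior trajectory converges to a fixed point with $y=y^*$ at which only best replies are used.*

#### Slowly growing resource pools

Let $\Lambda\le0$, and let $\psi$ be a positive left Perron eigenvector. Since $H_j\ge e_j$,
$$\frac{d}{dt}(\psi\cdot y)\le-\sum_j\psi_jr_jy_j^2\le-C(\psi\cdot y)^2$$
for some $C>0$. Hence $y\to0$. For $i>1$, the derivative of $\ln(x_{ki}/x_{k1})$ then tends to $-\kappa_kc_{ki}<0$. This proves (i).

#### Sufficiently fast growing resource pools

Let $\Lambda>0$. We prove (ii) in five steps.

*Step 1: a solution of (2) exists.* The payoffs are affine in $y_j^\lambda$, with slopes increasing in $i$. Thus $H_j^-$ is a nondecreasing, left-continuous step function with right limits $H_j^+$, and it equals $e_j$ near zero. Consider
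$$\Omega=\{y>0:\ G_j(y)\ge H_j^-(y_j)\text{ for all }j\}.$$
For a positive right Perron eigenvector $\varphi$ we have $G_j(\varepsilon\varphi)=e_j+\Lambda-\varepsilon r_j\varphi_j$, so $\Omega$ is nonempty. It is bounded because $\sum_jy_jG_j(y)\ge0$ on it.

Define $y_j^*=\sup_\Omega y_j$. The function $G_j$ is continuous and nondecreasing in $y_l$ for $l\ne j$. Taking points of $\Omega$ whose $j$th coordinates increase to $y_j^*$ therefore gives $G_j(y^*)\ge H_j^-(y_j^*)$. If $G_j(y^*)>H_j^+(y_j^*)$, we could increase $y_j^*$ slightly and stay in $\Omega$, which is impossible. So (2) holds.

Fix any positive solution $y^*$ of (2) and any interior trajectory. We show that $y(t)\to y^*$, which also proves uniqueness. Write $H_j^*=G_j(y^*)$ and $H_j^\pm=H_j^\pm(y_j^*)$.

*Step 2: one variable per pool determines the strategies.* We use the exponential form of replicator solutions, as in [10, 15]. Put
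$$\rho_j=y_j/y_j^*,\qquad \sigma_j(t)=\int_0^t(\rho_j^\lambda-1)\,dt'.$$
For $k\in C_j$ define
$$a_{ki}=\kappa_kA(b_{ki}y_j^*)^\lambda,\qquad d_{ki}=\kappa_k\Big(\max_{i'}P_{ki'}(y_j^*)-P_{ki}(y_j^*)\Big)\ge0 .$$
The $a_{ki}$ increase strictly with $i$. Since $\kappa_kP_{ki}(y_j)=\kappa_kP_{ki}(y_j^*)+a_{ki}(\rho_j^\lambda-1)$, we have $x_{ki}(t)=X_{ki}(\sigma_j(t),t)$, where
$$X_{ki}(s,t)=\frac{x_{ki}(0)e^{a_{ki}s-d_{ki}t}}{\sum_{i'}x_{ki'}(0)e^{a_{ki'}s-d_{ki'}t}}.\tag{3}$$
Set
$$\mathcal H_j(s,t)=\sum_{k\in C_j}\nu_k\sum_ib_{ki}X_{ki}(s,t),\qquad W_j(s,t)=\int_0^s\big(\mathcal H_j(u,t)-H_j^*\big)\,du .$$

*Step 3: two uniform bounds.* We claim that there are $C,\eta>0$ such that, for all $s\in\mathbb R$ and $t\ge0$,
$$\partial_tW_j(s,t)\le Ce^{-\eta t},\qquad W_j(s,t)\ge-C.\tag{4}$$
For a single community, with its index omitted,
$$\partial_t\sum_ib_iX_i=\sum_{i<i'}X_iX_{i'}(b_{i'}-b_i)(d_i-d_{i'}).$$
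If $s\ge0$, only pairs with $d_i>d_{i'}$ contribute positively to $\partial_tW_j$. For these pairs, at the point $(u,t)$,
$$X_iX_{i'}\le X_i/X_{i'}\le Ce^{-(a_{i'}-a_i)u}e^{-(d_i-d_{i'})t},$$
which is integrable over $u\ge0$. If $s\le0$, only pairs with $d_i<d_{i'}$ contribute positively. For them,
$$X_iX_{i'}\le X_{i'}/X_i\le Ce^{(a_{i'}-a_i)u}e^{-(d_{i'}-d_i)t},$$
which is integrable over $u\le0$. This proves the first bound.

Integrating that bound in time gives $W_j(s,t)\ge W_j(s,\infty)-C/\eta$. At $t=\infty$, only best replies remain in (3). Hence $\mathcal H_j(u,\infty)$ approaches $H_j^\pm$ exponentially as $u\to\pm\infty$. Since $H_j^-\le H_j^*\le H_j^+$, the function $W_j(\cdot,\infty)$ is bounded below. This proves the second bound.

*Step 4: the resource converges.* Let $\mu_{jl}=m_{jl}y_l^*/y_j^*$ for $l\ne j$. Then
$$\frac{\dot\rho_j}{\rho_j}=-r_jy_j^*(\rho_j-1)-(H_j-H_j^*)+\sum_{l\ne j}\mu_{jl}\Big(\frac{\rho_l}{\rho_j}-1\Big).\tag{5}$$
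The function $V(\rho)=(\rho^\lambda-1)/\lambda-\ln\rho$ is nonnegative and tends to infinity at $0$ and $\infty$. In the derivative of $V+W_j$ the harvest terms cancel:
$$\frac{d}{dt}\big[V(\rho_j)+W_j(\sigma_j,t)\big]=-r_jy_j^*(\rho_j^\lambda-1)(\rho_j-1)+\sum_{l\ne j}\mu_{jl}V'(\rho_j)(\rho_l-\rho_j)+\partial_tW_j .$$

For one pool the sum is absent. If $\lambda\ge1$, then $V''=(\lambda-1)\rho^{\lambda-2}+\rho^{-2}>0$, so the sum is at most $\sum_{l\ne j}\mu_{jl}(V(\rho_l)-V(\rho_j))$. Following Li and Shuai [12], weight the pools by the positive stationary distribution $\pi$ of the irreducible Markov chain with rates $\mu_{jl}$. The weighted bounds add up to zero. Thus in both cases $\mathcal L=\sum_j\pi_j[V(\rho_j)+W_j(\sigma_j,t)]$ satisfies
$$\dot{\mathcal L}\le-\sum_j\pi_jr_jy_j^*(\rho_j^\lambda-1)(\rho_j-1)+Ce^{-\eta t}.$$

Together with (4), this shows that each $\rho_j$ stays in a compact subset of $(0,\infty)$ and that $(\rho_j^\lambda-1)(\rho_j-1)$ is integrable in time. Barbalat's lemma [16] states that a uniformly continuous function with a convergent improper integral tends to zero. Since $\dot\rho_j$ is bounded, it gives $\rho_j\to1$.

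*Step 5: the strategies converge.* The right side of (5) has bounded time derivative, and $\ln\rho_j$ converges. Barbalat's lemma now gives $H_j(t)\to H_j^*$. Also $\sigma_j(t)=o(t)$, so by (3) every level with $d_{ki}>0$ dies out. The distribution $X_k(s,\infty)$ is $X_k(s,t)$ conditioned on the best replies. Therefore
$$x_k(t)-X_k(\sigma_j(t),\infty)\to0,\qquad \mathcal H_j(\sigma_j(t),\infty)\to H_j^* .$$

If every community in $C_j$ has a unique best reply, its strategies converge to that reply. Otherwise $\mathcal H_j(\cdot,\infty)$ is strictly increasing and maps $[-\infty,\infty]$ homeomorphically onto $[H_j^-,H_j^+]$. Then $\sigma_j(t)$ converges in $[-\infty,\infty]$, and so every $x_k(t)$ converges. This completes the proof of Theorem 2. ∎

#### Consequences for punishment

For one pool, $\Lambda=r-e$. If $r>e$, put $y_c=1-e/r$. By (2), full cooperation is reached from every interior state exactly when
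$$c_{ki}\ge f(b_{ki}y_c)-f(b_{k1}y_c)\quad\text{for all }k,i.$$

For the two strategies of [4], put $e_c=Nb_m/R_m$ and $e_d=(1+\alpha)e_c$. If $r>e_c$, the limiting abundance and fraction of cooperators are
$$y^*=\operatorname{median}\Big\{1-\frac{e_d}{r},\ \frac1{b_m}\Big[\frac{p\beta}{A((1+\alpha)^\lambda-1)}\Big]^{1/\lambda},\ 1-\frac{e_c}{r}\Big\},\qquad x^*=\frac{e_d-r(1-y^*)}{e_d-e_c}.$$
At $A=\lambda=1$ this is the phase diagram of [4], now valid globally and at every speed. It includes the borderline parameters at which the supplement of [4] finds the relevant fixed point unstable. Those points repel on a side outside the state space, and they attract every interior trajectory.

### Persistent oscillations under other production functions

Call a periodic orbit *stable* if all its nontrivial Floquet multipliers lie in the open unit disk. Such an orbit attracts a neighborhood and persists under small changes of parameters. Put $F(s)=f(e^s)$.

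**Theorem 3.** *Let $f$ be admissible.*

*(i) If $f$ is not of the form $Aq^\lambda$, some system with one pool, two communities, two strategies per community and unit speeds has both a linearly stable fixed point and a stable interior periodic orbit.*

*(ii) If $F''>0$ and $(\ln F'')''<0$ at some point, a stable interior periodic orbit also occurs in some system with one pool, one community, three levels and unit speed.*

Part (ii) covers, for example, $\ln(1+q)$ and $q/(1+q)$.

**Theorem 4.** *Let $f(q)=Aq^\lambda$ with $A>0$ and $0<\lambda<1$. There is a system of two identical pools with symmetric dispersal, each used by two communities with two strategies, in which a nonempty open set of interior states approaches nonconstant periodic orbits.*

In the last example, the two communities of a pool are indifferent between their strategies at the same resource level. The cycles therefore form a family. Theorems 3 and 4 are proved in the SI text, and together with Theorem 2 they give Theorem 1.

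## Discussion

Chen and Szolnoki concluded that growth capacity decides whether a resource survives, while punishment influences who uses it and at what level. Theorem 2 makes this a global statement for heterogeneous users and connected pools. Under its hypotheses, survival is decided by the number $\Lambda$, which contains no fines. Imitation speeds do not affect the final abundance.

Their question about the production function has a sharp answer. For any admissible function other than a power law, a community can benefit from fluctuations of the resource and in turn sustain them. This resembles the coexistence mechanism of Armstrong and McGehee [13]. Since the cycle coexists with a linearly stable equilibrium, checking the Jacobian does not exclude it. On networks, the linear payoff of [4] lies exactly at the edge of the convergent class.

Two finer questions remain open. We have not classified the production functions that guarantee convergence for a single well-mixed community: Theorem 2 gives a sufficient condition and Theorem 3(ii) a necessary one. We also do not know whether the equal indifference levels in Theorem 4 can be avoided.

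## Supporting Information

SI text, following the references: proofs of Theorems 3 and 4.

---

# SI text

Write $L(u)=1/(1+e^{-u})$. Both constructions use the following form of the classical averaging method [17].

**Lemma S1.** *Consider a smooth map $(u,v)\mapsto(u+\varepsilon^n\Phi(u,v,\varepsilon),\Psi(u,v,\varepsilon))$, with $n\ge1$. Suppose that, near $u_0$, a smooth function $v(u)$ solves $\Psi(u,v,0)=v$, and that $\Psi_v$ has spectral radius less than one there. Suppose also that $\Phi(u,v(u),0)$ vanishes at $u_0$ and that all eigenvalues of its Jacobian $J$ there have negative real part. Then, for small $\varepsilon>0$, the map has a fixed point with all multipliers in the open unit disk. The variable $v$ may be absent.*

*Proof.* We have $J=\Phi_u+\Phi_v(I-\Psi_v)^{-1}\Psi_u$. This is a Schur complement in the Jacobian of the equations $\Phi=0$, $\Psi=v$, so the implicit function theorem gives a fixed point. One group of multipliers approaches the eigenvalues of $\Psi_v$. The others have the form $1+\varepsilon^n\mu$, where
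$$\det\big[\mu I-\Phi_u-\Phi_v((1+\varepsilon^n\mu)I-\Psi_v)^{-1}\Psi_u\big]=0.$$
These values of $\mu$ approach the eigenvalues of $J$. ∎

## 1. For one pool

**Lemma S2.** *Consider the smooth system*
$$
\begin{aligned}
s'&=w+\delta B_0w^2+O(\delta^2),\\
v'&=\delta(Bw^2-D)+O(\delta^2),\\
w'&=H^*-H(s,v)-\delta\gamma w+O(\delta^2),
\end{aligned}\tag{S1}
$$
*where $B>0$ and the remainders are $\delta^2$ times smooth functions. Suppose that, for all large $v$, there is a smooth solution $s_0(v)$ of $H=H^*$ with $H_s(s_0(v),v)=\omega(v)^2$, where $\omega'<0$ and $\inf\omega>0$. Then there are $\gamma,D>0$ such that (S1) has a stable periodic orbit for all small $\delta>0$.*

*Proof.* Put $g=\omega'/\omega<0$. There is a $v_0$ with $g'(v_0)>0$, since otherwise $\ln\omega\to-\infty$. Write $g_0=g(v_0)$ and define
$$U(s,v)=\int_{s_0(v)}^s(H(u,v)-H^*)\,du,\qquad E=\tfrac12w^2+U.$$
At $\delta=0$, both $E$ and $v$ are conserved, and the orbits with small $E>0$ near $s_0(v)$ are periodic. Let $T$ be their period and $\langle\cdot\rangle$ the time average. Along them $U_s=-w'$, so $\langle U_s\rangle=\langle U_sw^2\rangle=0$.

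The return map to $\{w=0,\ s>s_0(v)\}$ is therefore $(E,v)\mapsto(E,v)+\delta T\,\mathbf a+O(\delta^2)$, where
$$\mathbf a=\big(-\gamma\langle w^2\rangle+B\langle U_vw^2\rangle-D\langle U_v\rangle,\ \ B\langle w^2\rangle-D\big).$$
With $X=s-s_0(v)$, we have
$$U=\tfrac12\omega^2X^2+O(X^3),\qquad U_v=-s_0'U_s+\omega\omega'X^2+O(X^3).$$
Put $E=\eta\hat E$ and divide $X$ and $w$ by $\sqrt\eta$. The rescaled orbits depend smoothly on $\sqrt\eta$ and are harmonic oscillations at $\eta=0$. Hence, in $C^1$ near $(\hat E,v)=(1,v_0)$,
$$\frac{\langle w^2\rangle}{\eta}\to\hat E,\qquad \frac{\langle U_v\rangle}{\eta}\to g\hat E,\qquad \frac{\langle U_vw^2\rangle}{\eta^2}\to\frac{g\hat E^2}{2}.$$

Choose $D=B\eta$ and $\gamma=-B\eta g_0/2>0$. In the coordinates $(\hat E,v)$, the averaged field divided by $B\eta$ converges in $C^1$ to
$$\Big(\tfrac12g_0\hat E+g(v)\big(\tfrac12\hat E^2-\hat E\big),\ \ \hat E-1\Big).$$
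This field vanishes at $(1,v_0)$. Its Jacobian there has trace $g_0/2<0$ and determinant $g'(v_0)/2>0$. The zero and these signs persist for small $\eta$. Fix such an $\eta$ and apply Lemma S1. ∎

**Proof of Theorem 3(i).** For $l<l'$, put $\Delta(z)=F(l'+z)-F(l+z)$. We first find two such pairs with $\Delta'(0)>0$ and different ratios $\Delta''(0)/\Delta'(0)$.

The function $F$ is increasing and bounded below on $\mathbb R$, so it is not concave. Let $I$ be a component of $\{F''>0\}$. Suppose all pairs in $I$ had the same ratio $\lambda$. Then $F''-\lambda F'$ would be constant on $I$, so $F''=Ce^{\lambda s}$ there with $C>0$. This cannot vanish at a finite endpoint, so $I=\mathbb R$. Integrating twice and using $F(-\infty)=0$ gives $\lambda>0$ and $F=Ae^{\lambda s}$, contrary to the hypothesis.

Choose two pairs $(l_k,l_k')$ in $I$ with different ratios. Put $a_k=\Delta_k'(0)>0$ and $\hat a_k=\Delta_k''(0)/2$, and label the pairs so that
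$$B=\hat a_1-a_1\hat a_2/a_2>0.$$
Given $\gamma,D,\delta>0$, set
$$e_c=\sum_{k=1}^2\frac{e^{l_k}}{e^{l_k'}-e^{l_k}},\qquad r=\gamma+e_c+\tfrac12,\qquad \bar y=\gamma/r .$$
Community $k$ has levels $e^{l_k}/\bar y$ and $e^{l_k'}/\bar y$, weight $\nu_k=\bar y/(e^{l_k'}-e^{l_k})$, and speed $\delta^{-2}$. Its defectors pay the fine $c_k$, where $c_1=\Delta_1(0)+\delta^2D$ and $c_2=\Delta_2(0)$. All these parameters are positive.

Write $y=\bar ye^z$, and let $\chi_k=L(u_k)$ be the fraction of defectors. Then (1) becomes
$$\dot u_k=\delta^{-2}(\Delta_k(z)-c_k),\qquad \dot z=\tfrac12-\chi_1-\chi_2-\gamma(e^z-1).$$
Substitute $z=\delta w$, $u_1=a_1s+v$ and $u_2=a_2s$, and use the time $t/\delta$. We obtain (S1) with $B_0=\hat a_2/a_2$, $H=\chi_1+\chi_2$ and $H^*=1/2$.

On $H=1/2$, the coordinate $v=L^{-1}(\chi_1)-(a_1/a_2)L^{-1}(\chi_2)$ increases to infinity as $\chi_1\uparrow1/2$. Moreover,
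$$\omega^2=a_1\chi_1(1-\chi_1)+a_2\chi_2(1-\chi_2)\to\frac{a_1}4,\qquad \frac{d\omega^2}{d\chi_1}\to-a_2.$$
Lemma S2 gives a stable periodic orbit.

The point $(\chi_1,\chi_2,z)=(0,1/2,0)$ is fixed. Its Jacobian has the eigenvalue $-D$ and a $2\times2$ block with trace $-\gamma$ and determinant $a_2/(4\delta^2)$. It is therefore linearly stable. Finally, multiplying $r$ and all weights and speeds by $\delta^2$ only rescales time, and makes the speeds equal to one. ∎

**Proof of Theorem 3(ii).** Near the given point, $F''$ is a strictly concave function of $F'$, because $dF''/dF'=(\ln F'')'$. Choose $l_1<l_2<l_3$ there, and put $q_i=e^{l_i}$ and $a_i=F'(l_i)$. Then $a_1<a_2<a_3$, and
$$\tfrac12F''(l_i)=\text{const}+B_0a_i+B\,\mathbf 1_{i=2}\quad\text{with }B>0.$$
Fix $H^*\in(q_1,q_2)$. Take $r=\gamma+H^*$, $\nu=\bar y=\gamma/r$, $b_i=q_i/\bar y$, speed $\delta^{-2}$, and fines $c_i=F(l_i)-F(l_1)+\delta^2D\,\mathbf 1_{i=2}$.

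In the coordinates $y=\bar ye^{\delta w}$ and $x_i\propto\exp(a_is+v\mathbf 1_{i=2})$, with time $t/\delta$, we obtain (S1) with $H=\sum_iq_ix_i$. On the segment $H=H^*$,
$$\omega^2=x_1(H^*-q_1)(a_2-a_1)+x_3(q_3-H^*)(a_3-a_2).$$
As $x_2$ increases along this segment, $x_1$ and $x_3$ decrease linearly until $x_3=0<x_1$. Thus $\omega$ decreases to a positive limit. Writing $a_2=\vartheta a_1+(1-\vartheta)a_3$, we see that
$$v=\ln x_2-\vartheta\ln x_1-(1-\vartheta)\ln x_3$$
increases to infinity. Apply Lemma S2 and rescale time as before. ∎

## 2. For two pools and $0<\lambda<1$

We now prove Theorem 4.

*Step 1: the system.* Let $\theta,\tilde\theta,K,\gamma,\varepsilon$ be positive numbers, to be chosen. Define $r>0$ and $\bar y\in(0,1)$ by
$$\lambda r\bar y=\varepsilon^2\gamma,\qquad \lambda r(1-\bar y)=3+\varepsilon K .$$
Both pools have growth rate $r$, and $m_{12}=m_{21}=-m_{11}=-m_{22}=1/4$. All communities have levels $1/\bar y$ and $2/\bar y$ and fine $c=A(2^\lambda-1)$. Each pool has one community with weight $2\bar y/\lambda$ and speed $\theta/c$, and another with weight $\varepsilon K\bar y/\lambda$ and speed $\tilde\theta/c$.

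Write $y_j=\bar ye^{Z_j/\lambda}$, and write the two defector fractions in pool $j$ as $L(\theta\sigma_j)$ and $L(\tilde\theta(\sigma_j-s_j))$. Then $s_1$ and $s_2$ are constants of motion. With
$$S(\sigma)=\tanh(\theta\sigma/2),\qquad h_j(\sigma)=KL(\tilde\theta(\sigma-s_j)),$$
and $l=3-j$, system (1) becomes
$$
\begin{aligned}
\dot\sigma_j&=e^{Z_j}-1,\\
\dot Z_j&=-S(\sigma_j)-\varepsilon h_j(\sigma_j)-\varepsilon^2\gamma(e^{Z_j/\lambda}-1)+\tfrac\lambda4\big(e^{(Z_l-Z_j)/\lambda}-1\big).
\end{aligned}\tag{S2}
$$
It suffices to find a stable periodic orbit of (S2). The orbit and an attracting neighborhood persist for nearby $(s_1,s_2)$, which gives an open set in the full state space.

*Step 2: reduction to an energy balance.* Put $(\sigma_1,Z_1)=(\sigma,Z)$ and $(\sigma_2,Z_2)=(\sigma+\varepsilon\xi,Z+\varepsilon\zeta)$. In these variables the system extends smoothly to $\varepsilon=0$. There, $(\sigma,Z)$ follows the closed curve
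$$\Gamma_E:\quad e^Z-1-Z+\int_0^\sigma S(u)\,du=E>0,$$
and, with $h=h_1-h_2$,
$$\dot\xi=e^Z\zeta,\qquad \dot\zeta=-\tfrac12\zeta-S'(\sigma)\xi+h(\sigma).\tag{S3}$$
We start time on the section $\{Z=0,\ \sigma<0\}$, where $\sigma$ takes its minimum $\sigma_{\min}(E)$. Let $\mathcal M(E)$ be the period matrix of the homogeneous part of (S3).

For the full system define
$$\mathcal E=\frac12\sum_{j=1}^2\Big[e^{Z_j}-1-Z_j+\int_0^{\sigma_j}\big(S(u)+\varepsilon h_j(u)\big)\,du\Big].$$
Only the last two terms in the equation for $\dot Z_j$ contribute to its derivative. Expanding them gives
$$\dot{\mathcal E}=\varepsilon^2\Big[\frac{\big((1-\lambda)e^Z-1\big)\zeta^2}{8\lambda}-\gamma(e^Z-1)(e^{Z/\lambda}-1)\Big]+O(\varepsilon^3).$$
In the coordinates $(\mathcal E;\xi,\zeta)$, the return map thus has the form of Lemma S1 with $n=2$.

When $\mathcal M(E)$ has spectral radius less than one, (S3) has a unique solution with the period of $\Gamma_E$. Using this solution, define the smooth functions
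$$Q(E)=\oint\big((1-\lambda)e^Z-1\big)\zeta^2\,dt,\qquad R(E)=\oint(e^Z-1)(e^{Z/\lambda}-1)\,dt>0 .$$
The reduced function in Lemma S1 is $Q/(8\lambda)-\gamma R$. It is therefore enough to find an energy at which
$$\mathcal M\text{ has spectral radius}<1,\qquad Q>0,\qquad (Q/R)'<0.\tag{S4}$$
We can then take $\gamma=Q/(8\lambda R)$ and $\varepsilon$ small.

*Step 3: an explicit limiting problem.* Replace $S$ by the sign function, and replace the forcing in (S3) by a unit jump of $\zeta$ at $t=0$ in each period. Denote the resulting value of $Q$ by $Q_0$.

Define $a,b>0$ by $e^a-1-a=e^{-b}-1+b=E$. The variable $Z$ moves at unit speed from $0$ to $a$, then to $-b$, and back to $0$. The period is $2a+2b$, and $\sigma$ crosses zero at $t=a$ and $t=2a+b$. At these times the term $-S'\xi$ is replaced by a jump $-2\xi/|\dot\sigma|$ in $\zeta$, that is, by
$$-\frac{2\xi}{e^a-1}\quad\text{and}\quad-\frac{2\xi}{1-e^{-b}},\tag{S5}$$
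respectively. Between jumps, $\dot\zeta=-\zeta/2$.

Start from $(\xi_0,\zeta_0)$ at $t=0^+$ and let $E\to\infty$, so that $a,b\to\infty$. The estimates below are uniform for bounded $(\xi_0,\zeta_0)$. At $t=a$,
$$\xi(a)=\xi_0+2\zeta_0(e^{a/2}-1),\qquad \zeta(a^+)=\zeta_0e^{-a/2}-\frac{2\xi(a)}{e^a-1}=O(e^{-a/2}).$$
Consequently,
$$\xi(2a)=\xi(a)+\tfrac23e^a(1-e^{-3a/2})\,\zeta(a^+)=\frac{2\zeta_0-\xi_0}{3}+o(1).$$
On $(2a,2a+b)$ we have $e^Z\le1$, and $\zeta$ decays exponentially from a value $o(1)$. So $\xi$ changes by $o(1)$, and the second jump is $O(1)$. On the final interval, $\xi$ changes by
$$O\Big(\int_0^be^{t-b}e^{-t/2}\,dt\Big)=o(1),$$
and $\zeta$ decays to $o(1)$. Therefore
$$\mathcal M(E)\to\begin{pmatrix}-1/3&2/3\\0&0\end{pmatrix},$$
whose spectral radius is $1/3$.

The periodic response to the unit jumps solves $(\xi_0,\zeta_0)^T=\mathcal M(\xi_0,\zeta_0)^T+(0,1)^T$, so $(\xi_0,\zeta_0)\to(1/2,1)$. After each of the three jumps, $\zeta$ decays exponentially from a bounded value. Hence $\oint\zeta^2dt=O(1)$. On the other hand,
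$$\oint e^Z\zeta^2\,dt\ge\int_0^ae^t\zeta_0^2e^{-t}\,dt=a\zeta_0^2\to\infty .$$
Since $\lambda<1$, we can fix $E_0$ so large that $Q_0>0$ and $\mathcal M(E_0)$ has spectral radius less than one.

*Step 4: restoring a smooth $S$.* Keep $E_0$ fixed and let $\theta\to\infty$. The time-parametrized orbit $\Gamma_{E_0}$ and its period converge to those of Step 3, since the limiting orbit crosses $\sigma=0$ at nonzero speed. The positive measures $S'(\sigma(t))\,dt$ converge to point masses of size $2/|\dot\sigma|$ at the two crossings.

Their total masses are bounded. By Gronwall's inequality, solutions of the homogeneous part of (S3) with bounded initial data are uniformly bounded over a period, and their $\xi$ components are uniformly Lipschitz. We can thus pass to the limit in the integral equations. The solutions converge boundedly, away from the crossing times, to those with the jumps (S5).

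Hence $\mathcal M(E_0)$ and $Q_0$ converge. Fix $\theta$ so large that both conclusions of Step 3 still hold. By continuity, choose $E_1>E_0$ such that $\mathcal M$ has spectral radius less than one throughout $[E_0,E_1]$.

*Step 5: restoring a smooth forcing.* For small $d>0$, put $s_1=\sigma_{\min}(E_0)-d$ and $s_2=\sigma_{\min}(E_0)+d$. First take $h=K\mathbf 1_{(s_1,s_2)}$, with $K$ chosen so that $\oint h(\sigma)\,dt=1$ on $\Gamma_{E_0}$.

At the minimum of $\sigma$ we have $\ddot\sigma=-S(\sigma_{\min})>0$. The orbit $\Gamma_{E_0}$ therefore spends a time of order $\sqrt d$ in $(s_1,s_2)$, and $K=O(d^{-1/2})$. As $d\to0$, the forcing on this orbit tends to a unit impulse at $t=0$. The periodic Green's function of (S3) is bounded and continuous off the diagonal, so dominated convergence gives $Q(E_0)\to Q_0>0$.

The larger orbit $\Gamma_{E_1}$ crosses $(s_1,s_2)$ at a speed bounded away from zero. Its forcing has integral $O(\sqrt d)$, so $Q(E_1)\to0$. The function $R$ does not depend on $h$. We may therefore fix $d$ such that
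$$\frac{Q(E_0)}{R(E_0)}>\max\Big\{0,\frac{Q(E_1)}{R(E_1)}\Big\}.\tag{S6}$$

As $\tilde\theta\to\infty$, the actual forcing $h_1-h_2$ converges to $K\mathbf 1_{(s_1,s_2)}$ in $L^1(dt)$ on both orbits. Thus (S6) holds for the actual forcing when $\tilde\theta$ is large. The smooth function $Q/R$ then has a negative derivative at some point of $(E_0,E_1)$ where it is positive. This establishes (S4) and proves Theorem 4. ∎
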